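# A Short Proof that GPU-CPU Offloading is Strongly NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations produced while training a neural network may not fit on the GPU, in which case some can be moved to the CPU and fetched again for the backward phase. Beaumont, Eyraud-Dubois and Shilova showed that scheduling these transfers for a chain of layers is strongly NP-complete when activations are moved whole. We give a simpler proof in the same model. The reduction is still from 3-partition, but the numbers to be partitioned are its only nonempty tensors. Each forward operation asks for an amount of temporary memory equal to its start time, and a single two-sided inequality then produces the partition.

## 1 Introduction

Training a Deep Neural Network involves a forward phase, which produces activations, and a backward phase, which reads them in the opposite order. In between, an activation can be *offloaded* to the CPU and later *prefetched*. Since bandwidth is limited, the choice and order of these transfers affect the execution time.

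Beaumont, Eyraud-Dubois and Shilova [1] formalized this scheduling problem and proved it strongly NP-complete (their Theorem 1). Their reduction fills the GPU with activations that encode a 3-partition instance, and pushes them out by creating auxiliary activations. The auxiliary activations can be offloaded too. A complete proof must exclude this, which requires an analysis of the backward phase.

In this note, we create the memory pressure with temporary memory, which is part of the model of [1] and cannot be transferred. The auxiliary activations disappear, together with the argument that keeps them in place. The partition is read off the forward phase alone. In the other direction, the two phases mirror each other, so one computation verifies both. The only external result used is the strong NP-completeness of 3-partition.

Section 2 reviews earlier work. Section 3 gives the model and the entire proof. Section 4, which the proof does not need, isolates the step that has been removed, and Section 5 concludes.

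## 2 Related Work

### 2.1 Memory Offloading

Offloading was advocated in vDNN [2], where simple rules select the activations to move. The closest work to ours is [1], which gives the hardness theorem and optimal algorithms for two relaxations. Its authors later combined offloading with recomputation [3]. We know of no other proof of the theorem. We keep two ideas from the proof in [1]: the numbers are encoded as the first activations, and memory is then demanded exactly as fast as the link can free it.

### 2.2 Scheduling with Cumulative Constraints

Cutting a schedule into equal blocks through tight cumulative constraints is a standard use of 3-partition [4]. Our link behaves like a machine whose jobs release a product, here free memory, that must meet dated demands. Feasibility is strongly NP-hard for such inventory releasing jobs [5, 6]. Increasing memory peaks also appear in a reduction from 3-partition to peak memory scheduling [7]. We do not use the results of [5, 6, 7], and we claim no novelty for the general technique. Our contribution is its direct realization in the offloading model.

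## 3 Model and Complexity

### 3.1 Computation Model

We follow [1]. A GPU with memory $M_{\rm GPU}$ executes the operations $F_0,\dots,F_L,B_L,\dots,B_0$ one at a time, in this order.

- $F_i$ reads $x_i$ and writes $x_{i+1}$. It lasts $u_{F_i}$ and needs temporary memory $\mathrm{ex}^F_i$.
- $B_i$ reads $x_i$, $x_{i+1}$ and $y_{i+1}$, and writes $y_i$. It lasts $u_{B_i}$ and needs temporary memory $\mathrm{ex}^B_i$.

The activation $x_i$ and the gradient $y_i$ have sizes $|x_i|$ and $|y_i|$. Initially the GPU holds $x_0$, and $y_{L+1}$ is supplied when $B_L$ starts. The inputs, output and temporary memory of an operation occupy the GPU while it runs. A tensor is discarded after its last use.

Activations may be offloaded to an unbounded CPU memory and prefetched from it, under the following rules.

- (A) The link carries one transfer at a time, without interruption.
- (B) Moving $x_i$ takes time $|x_i|/B$, where $B>0$ is the bandwidth.
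- (C) Transfers may run in parallel with operations at no cost.
- (D) An activation occupies its full size on the GPU until its offload ends, and again from the start of its prefetch.

All parameters are nonnegative integers. As in [1], sizes and durations may be zero. A schedule lists the starts and ends of operations and transfers with nondecreasing dates, and simultaneous events take effect in list order.

**Problem 1** (Offloading). Given these parameters and a deadline $T$, is there a schedule that ends by time $T$ and never occupies more than $M_{\rm GPU}$ on the GPU?

### 3.2 Preliminaries

An instance of *3-partition* consists of positive integers $V$ and $a_0,\dots,a_{n-1}$, with $n=3m$, $\sum_i a_i=mV$ and $V/4<a_i<V/2$. Write $a(S)=\sum_{i\in S}a_i$. The question is whether $\{0,\dots,n-1\}$ can be partitioned into sets $S_0,\dots,S_{m-1}$ with $a(S_k)=V$ for every $k$. Such sets are necessarily triples. This problem is NP-complete even when the numbers are written in unary [4, problem SP15].

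### 3.3 Complexity Result

**Theorem 1** ([1]). *Problem 1 is strongly NP-complete.*

*Proof.* For membership in NP, the certificate is the schedule. It needs only $O(L)$ events, since at most four operations use each activation, and two round trips with no use in between can be merged. Its dates can be taken to be multiples of $1/B$, since rounding them all down preserves the durations and the list order.

For hardness, we map an instance of 3-partition to the following instance, in which every unlisted parameter is zero:

- $L=n+m$, $\;B=1$, $\;M_{\rm GPU}=mV$, $\;T=2(m+1)V$;
- $|x_i|=a_i$ for $0\le i<n$;
- $F_{n+k}$ and $B_{n+k}$ each last $V$ and need temporary memory $kV$, for $0\le k\le m$.

No size or duration exceeds $T$, so the map is polynomial in unary. We call $x_0,\dots,x_{n-1}$ the *items*, and identify them with their indices.

Suppose that a partition $S_0,\dots,S_{m-1}$ exists, and let $S_m=\emptyset$. Run the operations without idle time, offloading $S_k$ during $F_{n+k}$ and prefetching it during $B_{n+k}$. The transfers fit, since $a(S_k)\le V$. Both operations read and write only empty tensors. While either runs, $S_0,\dots,S_{k-1}$ are off the GPU, so the memory in use is at most $(m-k)V+kV=M_{\rm GPU}$. The remaining operations come before the first transfer or after the last, and only items occupy memory then. This schedule is valid and ends at time $T$.

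Conversely, take a valid schedule that ends by time $T$. The operations have total duration $T$, so $F_{n+k}$ starts at time $kV$. For $0\le k\le m$, let $A_k$ be the set of items that have completed an offload by that time. Then

$$kV\;\le\;a(A_k)\;\le\;kV. \tag{1}$$

The left inequality is the memory constraint: by (D), the other items still occupy $M_{\rm GPU}-a(A_k)$, and $F_{n+k}$ needs $kV$ more. The right inequality holds because the bandwidth is 1. Since $A_0\subseteq\dots\subseteq A_m$, the $m$ sets $A_{k+1}\setminus A_k$ are disjoint and each has sum $V$. Their total is $mV$, so they contain every item and solve the 3-partition instance. $\square$

Taking $k=m$ in (1) shows that every item must be offloaded. We thus also recover the observation of [1] that the problem stays hard when the set of offloaded activations is given.

## 4 Comparison with the Original Reduction

The reduction in [1] uses no temporary memory. Its demand grows through $m$ auxiliary activations of size $V$, separated by empty ones, and its proof argues that each of $m$ time slots carries a volume of exactly $V$.

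This gives a partition only if the slots carry items, which the forward phase does not guarantee. Once a single triple of sum $V$ has left the GPU, each auxiliary activation could be offloaded to make room for the next. The argument against such schedules is left implicit in [1]. We supply it below for a reindexed variant of that instance. This shows which step Section 3 avoids, and also covers the special case to which the original instances belong.

**Proposition 1.** *Problem 1 remains strongly NP-complete when all gradient sizes and temporary memories are zero.*

*Proof.* Keep $L$, $B$, $M_{\rm GPU}$ and the items as above. Set $T=2mV$, $u_{B_n}=mV$, and $u_{F_{n+k}}=V$ for $0\le k<m$. Give size $V$ to the auxiliary activations $x_{n+2},\dots,x_{n+m+1}$, and set all other parameters to zero. During $F_{n+k}$, exactly $k$ auxiliary activations have been allocated.

Given a partition, offload $S_k$ during $F_{n+k}$, with the same memory bound as before. The auxiliary activations are all discarded before $B_n$ starts, so all items can be prefetched during $B_n$.

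Conversely, in a valid schedule ending by $T$, the operation $F_{n+k}$ starts at time $kV$, and $F_{n+m},B_{n+m},\dots,B_{n+1}$ all run at time $mV$. Together these read every auxiliary activation. Prefetching one takes positive time and reserves its memory from the start, so all $m$ of them occupy the GPU during $F_{n+m}$. They fill it, so every item was offloaded in $[0,mV]$, and the link had no time for an auxiliary activation in that interval. The auxiliary activations therefore occupy $kV$ during $F_{n+k}$. Hence (1) holds and yields a partition as before. $\square$

In the proof of Theorem 1, the fact that $F_{n+k}$ needs $kV$ memory besides the items holds by definition, and none of this reasoning is needed.

## 5 Conclusions

The strong NP-hardness of offloading follows from matching two bounds: by time $kV$, the memory limit requires a volume of at least $kV$ to have left the GPU, and the link allows at most $kV$. Because only completed transfers free memory, these volumes consist of whole activations, and their successive differences form a 3-partition.
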